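\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\A}{{\cal A}}
\newcommand{\T}{{\cal T}}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Sampling Algorithms for Similarity based Retrieval with Automata of Small Width or Small Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks how much of a database sequence must be read to estimate its distance from an automaton query. We use Sistla's first semantic distance for a finite norm, which includes relative Hamming distance. For every fixed norm and additive error, $w^{O(\log w)}$ positions suffice when the automaton has width $w$, whatever its number of states and whatever the length of the sequence. This bounds the positions read, not the running time. The best earlier bound known to us, for the easier task of property testing, is Newman's $2^{O(w^2)}$. We also show that one sample, drawn before any query is known, serves all automata. Its error has an optimal rate in the sample size and a polynomial dependence on the size of the query, and the estimate takes polynomial time. Finally, some automata of width $w$ require $w^{\Omega(1/\log\log w)}$ positions at constant error.
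\end{abstract}

\section{Introduction}

In similarity based retrieval, a query is compared with each sequence of a database, and the sequences close to it are returned. When the query is itself a sequence, most of the database can be discarded by looking at short summaries \cite{AFS93,FRM94}. Sistla \cite{Si05} extended similarity based retrieval to queries given by automata, temporal logic and regular expressions. His algorithms scan the whole sequence for every query. In this paper we study whether the scan can be avoided when a small additive error is allowed.

For example, suppose that the database holds long sensor logs, and a query asks for logs in which warnings and recoveries alternate until a shutdown occurs. The best way to match one part of a log depends on how the other parts are matched. So it is not enough to compare a few random positions with the query.

We measure an automaton in two ways. Its {\it size} is the number of its states and transitions. Its {\it width} is the largest number of states that accepting runs can occupy at any one time. The width can be far smaller than the size. A query consisting of one sequence of length $n$ has width one. If each position may be matched, in order, with a query position at most $b$ steps away, the width is at most $2b+1$. A nondeterministic oblivious read-once branching program of width $w$ is an automaton of width at most $w$. Our results concern the first semantic distance of \cite{Si05} with a norm $F_k$, $k<\infty$.

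The main result, Theorem 3.1, is about width. For $F_1$, the distance can be estimated within $\eps$ by reading
\[ (w/\eps)^{O(\eps^{-2}\log w)} \]
positions, chosen without looking at the sequence. For $F_k$, replace $\eps$ by $\eps^k$. Newman \cite{Ne02} showed that $(2^w/\eps)^{O(w)}$ positions suffice to tell the words accepted by a program of width $w$ from those at distance $\eps$. For fixed $\eps$, our theorem lowers the dependence on $w$ from exponential to quasi-polynomial, and it estimates the distance itself. It makes no claim about running time.

The second result, Theorem 4.1, is about size. A random sample of $O(N)$ positions can be stored in place of the sequence. With high probability it gives the $F_1$ distance from {\it all} automata at once, with error $\mathrm{poly}(size)/\sqrt N$ and in polynomial time. For a fixed query and error $\eps$, this means $O(\eps^{-2})$ positions. For each fixed $k\ge2$ we need $O(\eps^{-k}\log(1/\eps))$ positions. Both rates are optimal for samples chosen in advance.

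The third result, Theorem 5.1, shows that the dependence on the automaton cannot be polylogarithmic, even for adaptive algorithms and constant error.

Section 2 gives the definitions. Sections 3 and 4 treat automata of small width and of small size. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

\section{Definitions and Notation}

We follow the notation of \cite{Si05}. A database sequence is $d=(d_0,\ldots,d_{n-1})$. There is a finite set $\Delta$ of atomic queries, and $simval(d_i,a)\in[0,1]$ tells how well the database state $d_i$ satisfies $a\in\Delta$. A query is a nondeterministic automaton $\A$ over $\Delta$. We write $Size(\A)$ for the number of its states plus the number of its transitions.

A {\it run} means an accepting run of length $n$. Whether a run exists does not depend on the contents of $d$, and we assume that one does. Let $Q_t$ be the set of states that runs occupy at time $t$. The {\it width} of $\A$ at length $n$ is $\max_t|Q_t|$.

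Fix an integer $k\ge1$. The cost of $a$ at position $i$ is $c_i(a)=(1-simval(d_i,a))^k$. We call $c$ the {\it cost table}, and put
\[ \mu=\mu(c)=\min\Big\{\frac1n\sum_{i<n}c_i(a_i)\ :\ a_0\ldots a_{n-1}\in L(\A)\Big\}. \]
The first semantic distance is $distance_1(d,\A,F_k)=\mu^{1/k}$. An estimate of $\mu$ within $\eps^k$ gives this distance within $\eps$.

A word over $\Delta$ can be viewed as a database sequence in which $simval(d_i,a)$ is 1 if $d_i=a$ and 0 otherwise. Then $\mu$ is its relative Hamming distance from $L(\A)$.

A randomized algorithm {\it reads} position $i$ when it obtains $c_i(a)$ for all $a$. It is {\it non-adaptive} if it chooses all its positions before reading any.

We write $H$ for entropy and ${\cal I}$ for mutual information, both in nats. We use two standard facts about the Kullback--Leibler divergence $KL$. First, the total variation distance between $P$ and $P'$ is at most $\sqrt{KL(P\|P')/2}$ (Pinsker's inequality). Second, ${\cal I}(X;Y\mid Z)$ is at most the expected divergence of the law of $X$ given $(Y,Z)$ from any law that depends only on $Z$.

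\section{Automata of Small Width}

THEOREM 3.1: Let $\A$ have width at most $w$ at length $n$, where $w\ge2$, and let $0<\eps,\delta\le1/2$. There is a non-adaptive algorithm, depending on $\A$ and $n$, that reads
$(w/\eps)^{O(\eps^{-2}\log w)}\log(1/\delta)$ positions of any database sequence of length $n$ and, with probability at least $1-\delta$, returns $\mu$ within $\eps$. The constant in the exponent is absolute.
\medskip

The proof has three steps. We first split the time axis into a tree of intervals whose depth does not depend on $n$. We then perturb an optimal run so that the states seen along a branch of the tree carry only $O(\log w)$ information about $d$. Finally, we show that states with so little information can be imitated from a small sample.

Form the layered graph with vertices $(q,t)$, $q\in Q_t$, and edges given by the transitions. Merge layer 0 into one vertex, and likewise layer $n$. An edge leaving layer $t$ costs the least $c_t(a)$ over the transitions it represents. Then $n\mu$ is the least cost of a path from the first layer to the last.

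An interval $I=[t,t']$ has length $|I|=t'-t$. It contains the times $t,\ldots,t'$ and the positions $t,\ldots,t'-1$. A path {\it across} $I$ goes from layer $t$ to layer $t'$. For any two vertices joined by a path, fix one such path, independently of $c$, and call it their {\it standard path}. Put
\[ R=2w^3,\qquad K=\lceil 54R/\eps\rceil,\qquad B=K^2 . \]

\noindent{\bf The tree}

The nodes of the tree $\T$ are intervals, arranged in levels $0,\ldots,R$. The root is $[0,n]$. Each node $I$ carries a maximal family $\Pi(I)$ of vertex-disjoint paths across $I$. For a node other than the root, we obtain it by restricting the parent's family and adding paths as long as possible. Thus $1\le|\Pi(I)|\le w$, and every path across $I$ meets a member of $\Pi(I)$.

For an interval $J\subseteq I$, let $Rel_I(J)$ be the set of pairs $(\pi,\pi')\in\Pi(I)^2$ such that some path within $J$ leads from a vertex of $\pi$ to a vertex of $\pi'$. Paths of length zero are allowed. Such a path can always be extended along $\pi$ and $\pi'$ to a path across $J$. We call $J$ {\it full} in $I$ if
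\begin{enumerate}
\item $|J|\ge1$ and every path across $J$ meets a member of $\Pi(I)$, and
\item $Rel_I(J)=Rel_I(I)$.
\end{enumerate}
A subinterval of $I$ that contains a full interval is full. Starting at the left end of $I$, repeatedly cut off the shortest full interval, as long as there is one. The right ends of these intervals are the {\it marks} of $I$, numbered from left to right. An interval between consecutive marks is full. An interval containing no mark is not full.

Round $j$, for $0\le j<R$, splits every node $I$ of level $j$ into {\it blocks}, and then splits the blocks into nodes of level $j+1$. If $|I|\le B^2$, then $I$ is {\it short}. Its blocks are its unit intervals, and these are also its children. Otherwise $I$ is {\it long}, and there are two stages.
\begin{enumerate}
\item Let $\ell=\lceil|I|/B\rceil\le2|I|/B$. Choose a residue modulo $\ell$ uniformly, and cut $I$ at the interior times with that residue. This gives at most $B+1$ blocks, each of length at most $\ell$.
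\item Choose a residue modulo $K$ uniformly. Cut a block at mark number $i$ if $i$ has that residue and the marks $i-3,\ldots,i+3$ all lie in the block.
\end{enumerate}
All choices use fresh randomness, and the tree does not depend on $c$. A node has at most $B^2$ blocks, but it may have arbitrarily many children.
\medskip

LEMMA 3.2: For every outcome of the random choices, all but at most $8Rn/K$ positions lie in leaves of length one.

{\bf Proof:} Give a node $I$ the type $(|\Pi(I)|,-|Rel_I(I)|)$, ordered lexicographically. There are at most $w^3$ types. Let $I'$ be a descendant of $I$. Then $|\Pi(I')|\ge|\Pi(I)|$. If equality holds, $\Pi(I')$ is the restriction of $\Pi(I)$. In that case $I'$ satisfies the first condition of fullness, and $Rel_{I'}(I')$ can be identified with $Rel_I(I')\subseteq Rel_I(I)$. So the type never decreases along a branch, and it strictly increases from $I$ to $I'$ when $I'$ is not full in $I$.

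Let $I$ and its child $I_1$ both be long. Among any $K+6$ consecutive marks in a block, one of the middle $K$ is a cut. Hence $I_1$ contains at most $K+5\le2K$ marks of $I$. Each of them lies in at most two blocks of $I_1$. These blocks contain at most $8K|I_1|/B=8|I_1|/K$ positions, which we discard. Over all levels we discard at most $8Rn/K$ positions.

Take a position that is never discarded. Whenever its nodes at levels $j$ and $j+1$ are long, the type increases from level $j$ to level $j+2$. This cannot happen $w^3$ times. So the position lies in a short node at some level below $R$, and its leaf has length one. $\Box$
\medskip

\noindent{\bf Labelings with little information}

A {\it labeling} attaches graph vertices to the ends of all nodes and blocks, from the root down. The root gets the vertices of layers 0 and $n$. At a node, we choose an {\it assignment} of vertices to the ends of its blocks. These must lie on one path between the two labels of the node. The cuts inside a block involve no choice: they are labeled from the standard path between the two labels of the block.

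The {\it loss} of a position is the cost of the edge that labels its leaf, if that leaf has length one. Otherwise the loss is 1. All labels lie on one path from layer 0 to layer $n$. Hence
\begin{equation}\label{sound}
\mbox{the average loss of every labeling is at least }\mu .
\end{equation}

Let $t$ be a uniform position, independent of everything else. Let $v_j$ be its node of level $j$, and let $b_{j+1}$ be the block of $v_j$ that contains it. Let $s_j$ be the pair of labels of $b_j$, and write $s=(s_1,\ldots,s_R)$. Given $\T$ and $t$, the pair $s_j$ determines the labels of $v_j$.
\medskip

LEMMA 3.3: There is a randomized way to label $\T$, given $c$, with the following properties.
\begin{enumerate}
\item For every $c$, the expected loss is at most $\mu(c)+\eps/3$.
\item If $c$ is drawn, independently of $\T$, from any finitely supported distribution, then ${\cal I}(s;c\mid\T,t)\le14\ln w$.
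\end{enumerate}

{\bf Proof:} Let $P_0$ be an optimal path. In round $j$ we change $P_j$ to a path $P_{j+1}$ that passes through the labels of all nodes of level $j+1$. Each change replaces the path on an interval and keeps its two end vertices. Let $\Lambda_j$ be the total length of the intervals used in round $j$. In a short node we change nothing, and take the assignment from $P_j$.

Let $I$ be long, and put $\rho=\lceil\ell/B\rceil$. Since $\ell>B$, we have $\rho\le2\ell/B$. For each interior time $u$ of $I$, let $W(u)=[u-\rho,u+\rho]\cap I$. Let $E_j(u)$ be the set of vertices in layer $u$ that lie on a path between the vertices of $P_j$ at the two ends of $W(u)$. This set does not depend on the residues chosen in round $j$.

At every first-stage cut $u$, choose a uniform vertex of $E_j(u)$ independently, and reroute the path through it within $W(u)$. These windows do not overlap. Their expected total length is at most $2\rho|I|/\ell\le4|I|/B$. The resulting path $P'$ gives the assignment at $I$.

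We must now make the path agree with the standard paths at the second-stage cuts. For a time $u\in I$, let $From(u)$ be the set of members of $\Pi(I)$ from which some path within $I$ reaches the vertex of $P'$ at time $u$. This set can only grow with $u$. So it differs at the two ends of at most $w$ blocks. In those blocks, replace $P'$ by the standard path. Their total length is at most $2w|I|/B$.

Consider any other block, and let $S$ be its standard path. Suppose that each of $\pi,\pi'\in\Pi(I)$ meets $P'$ or $S$ in this block. Then $\pi$ reaches the right label of the block. Since $From$ is the same at both ends, $\pi$ also reaches the left label, and the left label reaches $\pi'$. Therefore $(\pi,\pi')\in Rel_I(I)$.

Just before a second-stage cut, the block contains three consecutive full intervals. In the first, $P'$ meets some $\pi$. In the third, $S$ meets some $\pi'$. In the second there is a path from $\pi$ to $\pi'$, because that interval is full. So we can move from $P'$ to $S$ before the cut. In the same way we return to $P'$ in the three full intervals after the cut. These detours do not overlap, and their expected total length is at most $6|I|/K$.

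This defines $P_{j+1}$, and
\[ \E\Lambda_j\le\Big(\frac{4+2w}{B}+\frac6K\Big)n\le\frac{10n}K . \]
With Lemma 3.2, the expected loss is at most $\mu+18R/K\le\mu+\eps/3$. This proves part 1.

For part 2, let $u$ be a position. Let $D_j(u)$ be the set of vertices in layer $u$ that lie on a path between the labels of the level $j$ node of $u$. These sets shrink as $j$ grows. Put $a_j(u)=\ln|D_j(u)|$ for $j\le R$, and $a_{R+1}(u)=0$.

By the chain rule, the information to be bounded is the sum over $j<R$ of ${\cal I}(s_{j+1};c\mid\T,t,s_{\le j})$. The first short node on the branch contributes at most $2\ln w$. Later nodes have length one and contribute nothing.

Suppose that $v_j$ is long. Each end $u$ of $b_{j+1}$ that is interior to $v_j$ is labeled uniformly from $E_j(u)\subseteq D_j(u)$. Compare this with labeling these ends independently and uniformly from $D_j(u)$, a law that depends only on $(\T,t,s_{\le j})$. Given $P_j$, the divergence is the sum of $\ln(|D_j(u)|/|E_j(u)|)$ over these ends. Averaging over $P_j$ gives an upper bound, by convexity of divergence.

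An interior time is a cut with probability $1/\ell$. If it is, then $t$ falls in an adjacent block with probability at most $2\ell/n$. So the long nodes of level $j$ contribute at most
\begin{equation}\label{info}
\frac2n\,\E\sum_u\big(a_j(u)-\ln|E_j(u)|\big),
\end{equation}
where $u$ ranges over their interior times.

Let $j\le R-2$. The level $j+2$ node of such a $u$ has length at most $\rho$, so it lies in $W(u)$. If $P_{j+2}$ agrees with $P_j$ at both ends of $W(u)$, then $D_{j+2}(u)\subseteq E_j(u)$. The two paths differ at no more than $\Lambda_j+\Lambda_{j+1}$ times, and never at an end of a level $j$ node. Hence $\ln|E_j(u)|\ge a_{j+2}(u)$ for all but $2(\Lambda_j+\Lambda_{j+1})$ values of $u$. For $j=R-1$ this inequality always holds.

The differences $a_j(u)-a_{j+2}(u)$ are nonnegative, and their sum over $j$ is at most $2\ln w$. Also $\E\sum_j\Lambda_j\le n$. So the sum of (\ref{info}) over $j$ is at most
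\[ \frac2n\Big(2n\ln w+4\ln w\cdot\E\sum_j\Lambda_j\Big)\le12\ln w . \]
Adding the contribution of the short nodes proves part 2. $\Box$
\medskip

\noindent{\bf Labeling from a sample}

We define random observations $X_r(v)$, for nodes $v$ of level below $R$, and $Y_r(b)$, for blocks $b$. An observation records its random choices and the costs it reads.
\begin{itemize}
\item $X_0(v)$ is empty.
\item $X_{r+1}(v)$ consists of $X_r(v)$ and one independent copy of $Y_r(b)$ for every block $b$ of $v$.
\item Let $b$ be a block of a level $j$ node. To form $Y_r(b)$, choose a uniform position in $b$ and read it. Then add an independent copy of $X_r(v)$ for each node $v$ of that position at the levels $j+1,\ldots,R-1$.
\end{itemize}
Put $x_0=0$ and $x_{r+1}=x_r+B^2(1+Rx_r)$. Then $X_r(v)$ reads at most $x_r$ positions, and
\begin{equation}\label{count}
1+Rx_r=(1+RB^2)^r .
\end{equation}

Let $h=\lceil63\eps^{-2}\ln w\rceil$, and draw $X_h(v)$ independently for all nodes $v$ of level below $R$. A {\it rule} chooses the assignment at each node, possibly at random. It may use $\T$, the node, the labels of the blocks that lead to the node, and the observations of the node and its ancestors. Every rule produces a labeling.
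\medskip

LEMMA 3.4: For every finitely supported distribution of $c$, some rule has expected loss at most $\E\mu(c)+2\eps/3$.

{\bf Proof:} Draw $c$ and $\T$, the labeling of Lemma 3.3, the position $t$, and the observations. Given $(c,\T,t)$, the observations are independent of the labeling. Write $X_r^j$ for $X_r(v_j)$, viewed as a part of $X_h(v_j)$. For $r\le h$ define
\begin{align*}
H_r&=\sum_{j<R}H(s_{j+1}\mid\T,t,s_{\le j},X_r^{\le j}),\\
H'_r&=\sum_{j<R}H(s_{j+1}\mid\T,t,s_{\le j},X_r^{<R},c_t)
 =H(s\mid\T,t,X_r^{<R},c_t).
\end{align*}

We claim that $H_{r+1}\le H'_r$ for $r<h$. Compare the terms with index $j$, and condition on $\T$ and $b_{j+1}$. The triple $(t,c_t,X_r^{>j})$ is then a copy of $Y_r(b_{j+1})$. Given $c$, it is independent of $(s_{\le j+1},X_r^{\le j})$. So the term of $H'_r$ is unchanged if we replace this triple by another such copy. But $X_{r+1}^{\le j}$ contains both $X_r^{\le j}$ and another such copy. Further conditioning cannot increase entropy, and the claim follows.

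The observations tell no more about $s$ than $c$ does. Hence
\[ H_0-H_h\le{\cal I}(s;c\mid\T,t)\le14\ln w . \]
So there is an $r<h$ with
\[ H_r-H'_r\le H_r-H_{r+1}\le\frac{14\ln w}h\le\frac{2\eps^2}9 . \]

Consider the following rule. At $v_j$, draw the whole assignment from its conditional law in the experiment above, given $(\T,v_j,s_{\le j},X_r^{\le j})$. If this condition has probability zero, choose any assignment. The conditional law does not depend on where $t$ lies in $v_j$, so this is a valid rule.

Let $P$ be the law of $(\T,t,X_r^{<R},c_t,s)$ in the experiment, and let $P^*$ be its law under the rule. The first four components have the same joint law in both. Given these components, $P^*$ assigns to $s$ the probability
\[ \prod_{j<R}P(s_{j+1}\mid\T,t,s_{\le j},X_r^{\le j}). \]
Therefore $KL(P\|P^*)=H_r-H'_r$, and the total variation distance is at most $\eps/3$. The loss of $t$ is a function of $(\T,t,c_t,s)$ with values in $[0,1]$. Part 1 of Lemma 3.3 completes the proof. $\Box$
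\medskip

{\bf Proof of Theorem 3.1:} Round every cost down to a multiple of $\eps/6$. This changes $\mu$ by at most $\eps/6$. It also leaves finitely many cost tables and finitely many deterministic rules.

Consider the zero-sum game in which one player picks a table $c$, the other picks a deterministic rule, and the payoff is the expected loss minus $\mu(c)$. A randomized rule is a mixture of deterministic rules. So Lemma 3.4 and the minimax theorem give one distribution on rules whose expected loss is at most $\mu(c)+2\eps/3$ for {\it every} $c$. By (\ref{sound}), this expected loss is also at least $\mu(c)$.

In one trial, the algorithm draws a rule from this distribution, draws $\T$ and $t$, and computes the loss of $t$. It needs only $c_t$ and the observations on the branch of $t$. By (\ref{count}), these involve at most $(1+RB^2)^h=(w/\eps)^{O(\eps^{-2}\log w)}$ positions, all chosen independently of $d$. By Hoeffding's inequality, the mean of $\lceil18\eps^{-2}\ln(2/\delta)\rceil$ trials is within $\eps/6$ of its expectation with probability at least $1-\delta$. The three errors add up to $\eps$. $\Box$

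\section{Automata of Small Size}

The sample of Section 3 depends on the query. We now give a sample that does not, and that can be stored with the database.

A {\it dyadic interval} of level $l$ is an interval $[a2^l,(a+1)2^l]\subseteq[0,n]$ with $a$ an integer. Fix $N\ge2$. For each $l\le h$, select every dyadic interval of level $l$ independently with probability $p_l$, and store its positions and their similarity values. The parameters are
\[
\begin{array}{lll}
k=1: & h=\lceil\frac12\log_2N\rceil, & p_l=2^{-l/2}N/n;\\[2pt]
k\ge2: & h=\lceil\log_2N\rceil, & p_l=N/n.
\end{array}
\]
We store all of $d$ instead if $n\le N$ in the first case, or if $n\le N(h+1)$ in the second. The expected sample size is $O(N)$ for $k=1$ and $O(N\log N)$ for $k\ge2$.
\medskip

THEOREM 4.1: Fix $d$, $k<\infty$ and $0<\delta\le1/2$. There is an estimator that, given the sample and an automaton $\A$, runs in time polynomial in the sample size, $Size(\A)$ and $\log n$. With probability at least $1-\delta$, the following holds for all automata over $\Delta$ simultaneously. Let $\A$ have $m$ states and size $z$, and put $\lambda=z\ln(2z|\Delta|)+\ln(1/\delta)$. Then the error in $distance_1(d,\A,F_k)$ is at most
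\[ Cm^4\lambda/\sqrt N\quad\mbox{if }k=1,\qquad (Cm^4\lambda/N)^{1/k}\quad\mbox{if }k\ge2, \]
where $C$ is an absolute constant.
\medskip

If all of $d$ is stored, we compute the distance exactly. Otherwise we may assume $n\ge9m^3$, since for smaller $n$ the bounds exceed 1. Put $g=3m^2$.

By a {\it component} we mean a strongly connected component of $\A$ that contains a cycle. We use the following fact \cite{AKNS01}. If a component $S$ has period $p$, there is a map $\varphi:S\to\mathbb Z_p$ that increases by one along every transition in $S$. Moreover, $S$ contains a walk from $q$ to $q'$ of every length at least $g$ that is congruent to $\varphi(q')-\varphi(q)$ modulo $p$.

A {\it track} is a pair $\tau=(S,\theta)$ with $\theta\in\mathbb Z_p$. The pair $(q,t)$ is on $\tau$ if $q\in S$ and $\varphi(q)\equiv t+\theta$. There are at most $m$ tracks, and a walk inside a component stays on one track.

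A {\it link} is a walk, with integer times attached, that leads from one component to another and has no interior state in a component. Its length is at most $m$. Write $\tau\to\tau'$ if some link leads from $\tau$ to $\tau'$. Shifting a link by the product of the two periods, which is at most $m^2$, gives another link from $\tau$ to $\tau'$. Call $\tau$ {\it initial} if it can be the first track visited by a walk from an initial state at time 0. Call it {\it final} if it can be the last track visited by a walk to a final state at time $n$.

A {\it schedule} is a path $\tau_1\to\cdots\to\tau_r$ from an initial track to a final track, together with integers $0=t_0\le\cdots\le t_r=n$. Note that $r\le m$.

Let $f_\tau(I)$ be the least cost of a walk across $I$ on track $\tau$, with free ends. If $I$ is split into $I'$ and $I''$, then
\begin{equation}\label{glue}
0\le f_\tau(I)-f_\tau(I')-f_\tau(I'')\le g .
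\end{equation}
For the upper bound, join two optimal walks by changing at most $g$ steps.

For a dyadic interval $J$ of level at least 1, let $e_\tau(J)$ be the difference in (\ref{glue}) when $J$ is split in half. At level 0, put $e_\tau(J)=f_\tau(J)$. The {\it weight} $\nu_\tau(i)$ is the sum of $e_\tau(J)$ over the dyadic intervals $J$ of level at most $h$ that start at $i$. The weight of a schedule is $\sum_j\sum_{t_{j-1}\le i<t_j}\nu_{\tau_j}(i)$. Let $V$ be the least weight of a schedule.
\medskip

LEMMA 4.2: $|V-n\mu|=O(m^4h+m^2n/2^h)$.

{\bf Proof:} Let $V'$ be the minimum of $\sum_jf_{\tau_j}([t_{j-1},t_j])$ over all schedules. A run has fewer than $m$ steps outside components. Replacing them by steps on adjacent tracks shows that $V'\le n\mu+m$.

Conversely, take a schedule and move $t_j$ to $\lfloor(1-3rg/n)t_j\rfloor+3jg$. Each time moves by $O(mg)$, and consecutive times are now at least $3g$ apart. Place each link within the $g$ steps that follow its time, and add the initial and final walks. Fill each gap by an optimal walk on its track, changing at most $g$ steps at each end to connect it. This run shows that $n\mu\le V'+O(m^2g)$.

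Finally, any interval $I$ splits into at most $2h+|I|/2^h$ maximal dyadic intervals of level at most $h$. For each of these, $f_\tau$ is the sum of $e_\tau$ over its dyadic subintervals. At most $h$ other dyadic intervals of level at most $h$ start at a position of $I$. By (\ref{glue}), $f_\tau(I)$ differs from the total weight of the positions of $I$ by at most $g(2h+|I|/2^h)$. Summing over a schedule bounds $|V-V'|$. $\Box$
\medskip

The next lemma avoids a union bound over schedules, which would cost a logarithmic factor.
\medskip

LEMMA 4.3: There are numbers $\alpha_\tau(i)\in[0,1]$ such that $\sum_i\alpha_\tau(i)\nu_\tau(i)\le V$ for each $\tau$, and every schedule still has weight at least $V$ when $\nu_\tau(i)$ is replaced by $\alpha_\tau(i)\nu_\tau(i)$.

{\bf Proof:} Put $\alpha_\tau=0$ for tracks that cannot be reached from an initial track. For any other $\tau$, let $U_\tau(t)$ be the smaller of $V$ and the least weight of a partial schedule that ends on $\tau$ at time $t$. Truncating or extending a partial schedule gives
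\[ 0\le U_\tau(i+1)-U_\tau(i)\le\nu_\tau(i). \]
Choose $\alpha_\tau(i)$ so that this difference equals $\alpha_\tau(i)\nu_\tau(i)$. The first assertion holds because $U_\tau\le V$.

The new weight of a schedule is $\sum_j(U_{\tau_j}(t_j)-U_{\tau_j}(t_{j-1}))$. Since $U_{\tau'}\le U_\tau$ whenever $\tau\to\tau'$, this sum is at least $U_{\tau_r}(n)-U_{\tau_1}(0)=V$. $\Box$
\medskip

{\bf Proof of Theorem 4.1:} Define $\hat\nu_\tau$ like $\nu_\tau$, but count a selected interval $J$ of level $l$ as $e_\tau(J)/p_l$ and an unselected one as 0. Let $\hat V$ be the least $\hat\nu$-weight of a schedule. Return $\hat\mu^{1/k}$, where $\hat\mu=\min(1,\hat V/n)$.

Each value $f_\tau(J)$ is a shortest path computation on stored data. The tracks and their links are found in polynomial time, and $\hat V$ is found by dynamic programming over the selected intervals from left to right.

For each track $\tau$ we consider two functions $\alpha$. One is $\alpha_\tau$. The other is the indicator of the positions that a fixed optimal schedule spends on $\tau$. Let $M$ be the maximum of
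\[ \Big|\sum_{i<t}\alpha(i)\big(\hat\nu_\tau(i)-\nu_\tau(i)\big)\Big| \]
over these functions and all $t$. The optimal schedule gives $\hat V\le V+mM$. Lemma 4.3 gives $\hat V\ge V-2mM$.

For each $\tau$ and $\alpha$, the displayed expression is a partial sum of independent centered variables, one for each dyadic interval. They are bounded by $b=g/p_h$. Their total variance is at most $g\sum_lV_l/p_l$, where $V_l$ is the contribution of level $l$ to $\sum_i\alpha(i)\nu_\tau(i)$. Let $\sigma^2$ bound all these variances. By the maximal form of Bernstein's inequality,
\[ M=O(\sigma\sqrt\lambda+b\lambda) \]
except with probability $4me^{-8\lambda}$. Up to renaming states, there are at most $(2z|\Delta|)^{4z}$ automata of size $z$. So the failure probabilities of all automata sum to at most $\delta$.

For $k=1$, use $V_l\le gn/2^l$. Then we can take $\sigma=O(gn/\sqrt N)$, and $b=O(gn/N^{3/4})$. With Lemma 4.2 and $n>N$, we get $|\hat\mu-\mu|=O(m^4\lambda/\sqrt N)$.

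For $k\ge2$, use $\sum_lV_l\le V$. Then we can take $\sigma^2=gVn/N$, and $b=gn/N$. So
\[ |\hat V/n-V/n|=O\big(m^2\sqrt{\lambda/N}\,\sqrt{V/n}+m^3\lambda/N\big). \]
Lemma 4.2 and $n>Nh$ give $|V/n-\mu|=O(m^4/N)$. For nonnegative numbers, $|x-y|\le\beta\sqrt y+\gamma$ implies $|\sqrt x-\sqrt y|\le\beta+\sqrt\gamma$. Applying this twice yields $|\sqrt{\hat\mu}-\sqrt\mu|=O(m^2\sqrt{\lambda/N})$. The theorem follows because $x\mapsto x^{2/k}$ is increasing and subadditive. $\Box$
\medskip

\noindent{\bf Temporal logic and regular expressions}

In \cite{Si05}, the first semantic distance for these formalisms is reduced to $distance_1$ for an automaton. The automaton has linear size for a regular expression and exponential size for a temporal formula. In the latter case it runs on the sequence $expn(d)$, which repeats each database state once for each atomic proposition. Both of our theorems apply to these automata. For Theorem 4.1, the set of atomic propositions must be fixed in advance.

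\section{Lower Bounds}

All lower bounds hold for words, and concern algorithms that succeed with probability at least $2/3$. We begin with the dependence on the automaton. The construction applies Shamir's secret sharing scheme \cite{Sh79} recursively.
\medskip

THEOREM 5.1: Let $h\ge1$, and let $q\ge4$ be a power of two. There is an automaton over $\{0,1\}$ with at most $q^{2h+1}$ states and width at most $q^h$ for which the following holds for arbitrarily large $n$. Every algorithm, adaptive or not, that distinguishes $\mu=0$ from $\mu\ge\frac12(1-\frac1{q-1})^h$ reads at least $2^h$ positions in the worst case.

{\bf Proof:} For $u$ in the field $\mathbb F_q$, let $W_0(u)$ contain only the one-letter word $u$. To form a word of $W_{j+1}(u)$, choose $\beta\in\mathbb F_q$. Then concatenate one word of $W_j(u+\gamma\beta)$ for each nonzero $\gamma$, in a fixed order.

If $u\ne u'$, then $u+\gamma\beta=u'+\gamma\beta'$ for at most one $\gamma$. By induction, a word of $W_h(u)$ and a word of $W_h(u')$ differ in at least $(q-2)^h$ of their $(q-1)^h$ letters. Encode each letter by its Hadamard codeword of $q$ bits. Distinct codewords differ in half of their bits.

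Our automaton accepts all concatenations of encoded words of $W_h(0)$. It stores the position in the current word and the $h$ values $\beta_1,\ldots,\beta_h$ that are currently in use, guessing each value when its subword begins. The current letter is $\sum_j\gamma_j\beta_j$, where the position determines the $\gamma_j$. This gives the stated number of states and width.

Make every choice of $\beta$ uniform and independent. We claim that the joint law of any fewer than $2^h$ letters of a word of $W_h(u)$ does not depend on $u$. This is trivial for $h=0$. For $h>0$, at most one of the $q-1$ subwords contains $2^{h-1}$ or more of these letters. By induction, the letters in the other subwords are independent of $(u,\beta)$. The parameter $u+\gamma\beta$ of the remaining subword is uniform for every $u$. This proves the claim.

Now concatenate independent encoded words, all from $W_h(0)$ or all from $W_h(1)$. In the first case $\mu=0$, and in the second $\mu$ has the stated lower bound. Fix the coins of the algorithm. The probability of a given transcript is the probability that certain positions hold certain values. With fewer than $2^h$ positions, this is the same in both cases. $\Box$
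\medskip

COROLLARY 5.2: For $F_1$ the following hold, where $m$ may denote either the number of states or the width.
\begin{enumerate}
\item Error $1/10$ requires $m^{\Omega(1/\log\log m)}$ positions for some automata.
\item If $G(m)\eps^{-a}$ positions always suffice, where $a$ is a constant and $G$ is nondecreasing, then $G(m)=m^{\Omega(1)}$.
\end{enumerate}

{\bf Proof:} For part 1, let $q$ be the least power of two greater than $2h$. The gap is then at least $1/4$, and $m=2^{O(h\log h)}$. For part 2, fix $q$ with $(1-\frac1{q-1})^a\ge2^{-1/2}$, and take $\eps=\frac15(1-\frac1{q-1})^h$. Then $G(q^{2h+1})\ge5^{-a}2^{h/2}$. $\Box$
\medskip

Part 2 shows that a polynomial factor in Theorem 4.1 cannot be avoided. We now show that its rates in $\eps$ are optimal.
\medskip

LEMMA 5.3: For each fixed $k<\infty$ there is an automaton with at most two states for which, when $\eps$ is small and $n$ is large, a non-adaptive algorithm with error $\eps$ needs $\Omega(\eps^{-2})$ positions if $k=1$, and $\Omega(\eps^{-k}\log(1/\eps))$ positions if $k\ge2$.

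{\bf Proof:} For $k=1$, use the language $0^*$. The task is then to estimate the fraction of ones, for which the bound is classical.

For $k\ge2$, use the words over $\{0,1,\#\}$ in which every maximal factor without $\#$ has an even number of ones. Put $\eta=(3\eps)^k$ and $h=\lfloor\log_2(1/(8\eta))\rfloor$. The algorithm must distinguish $\mu=0$ from $\mu\ge\eta$.

Divide the word into segments of length $2^h$, and fill any remainder with $\#$. Choose $l$ uniformly from $\{1,\ldots,h\}$. Fill each segment with windows that consist of $2^l-1$ random bits followed by $\#$. In the first distribution, all windows have even parity. In the second, each segment is independently {\it bad} with probability $8\eta2^l$, and the windows of bad segments have odd parity.

For large $n$, the second distribution has at least $2\eta n$ odd windows with probability at least $0.99$. Each odd window needs a change in its bits or in an adjacent $\#$, so $\mu\ge\eta$.

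Suppose that $y_i$ positions are read in segment $i$. The two distributions can be coupled to give the same answers unless some bad segment has $y_i\ge2^{l-1}$. This has probability at most
\[ \frac1h\sum_i\ \sum_{l:\,2^l\le2y_i}8\eta2^l\le\frac{32\eta}h\sum_iy_i . \]
Hence the expectation of $\sum_iy_i$ is $\Omega(h/\eta)$. $\Box$
\medskip

The restrictions to finite $k$ and to the first semantic distance are necessary. The $F_\infty$ distance from $0^*$ tells whether the word contains a 1. So does the second semantic distance of \cite{Si05} from the language of all words that contain a 1. Deciding this requires $\Omega(n)$ positions.

\section{Related Work}

The distance measures are due to Sistla \cite{Si05}, who computes the first semantic distance exactly in time $O(n\cdot Size(\A))$. The summaries of \cite{AFS93,FRM94} apply to queries that are single sequences. They never miss a true match, whereas our guarantees are additive and probabilistic.

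Alon, Krivelevich, Newman and Szegedy \cite{AKNS01} showed that membership in a regular language can be tested by reading a number of positions independent of $n$. Ndione, Lemay and Niehren \cite{NLN13} gave testers that are polynomial in the automaton. Bathie and Starikovskaya \cite{BS21} reached $O(\eps^{-1}\log(1/\eps))$ positions for edit distance. Bathie, Fijalkow and Mascle \cite{BFM25} did so for Hamming distance. These testers separate distance zero from distance $\eps$. Estimating the distance is the harder task studied in general by Parnas, Ron and Rubinfeld \cite{PRR06}. Fischer, Magniez and de Rougemont \cite{FMR10} give tolerant testers for regular languages under the more permissive edit distance with moves.

The use of components and periods in Section 4 comes from \cite{AKNS01}. With it, sampling windows of one length gives an $O(\eps^{-3})$ estimator for a fixed automaton, for which we claim no novelty. Sampling the corrections $e_\tau$ at several scales is an instance of multilevel Monte Carlo \cite{Gi08}. The choice of a random scale in Lemma 5.3 follows the lower bounds of \cite{BS21,BFM25}.

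The closest work to Theorem 3.1 is that of Newman \cite{Ne02}. His tester has one-sided error, and his bound is better than ours when $w$ is fixed and $\eps$ tends to zero. Our full intervals are in the spirit of his decomposition and of Simon's factorization forests \cite{Sim90}. The choice of $r$ in Lemma 3.4 resembles correlation rounding \cite{RT12}. Nested samples whose depth does not grow with the time horizon were used for optimal stopping by Chen and Goldberg \cite{CG18}.

\section{Conclusions and Discussion}

For a fixed finite norm and a fixed additive error, the number of positions needed for automata of width $w$ lies between $w^{\Omega(1/\log\log w)}$ and $w^{O(\log w)}$. Neither the number of states nor the length of the sequence enters the upper bound. When the size of the queries is bounded, one stored sample answers all of them in polynomial time, with an optimal dependence on the error.

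We have not closed the gap between the two bounds in $w$. We also do not know whether the bound of Theorem 3.1 can be made polynomial in $1/\eps$. Its rule is obtained from the minimax theorem, and constructing such a rule efficiently is the main question left for applications.

\end{document}
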